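\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of First-Order Bounds for Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{PL19} showed that a variant of the INF strategy with the usual importance-weighted estimators is minimax optimal and also has a first-order regret bound. We give a half-page proof of a stronger statement. The algorithm is INF itself, with the learning rate read off from the normalisation constant. With $k$ arms, its regret after any number $n\ge3$ of rounds is at most $\min\{4\sqrt{kL^*}+5k\log n,\ 5\sqrt{kn}\}$, where $L^*$ is the loss of the best arm. The proof checks that one explicit function grows in each round by at least the learner's loss. We also shorten the analysis of the original algorithm.
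\end{abstract}

\section{INTRODUCTION}

In an adversarial bandit with $k\ge2$ arms, loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^k$ are fixed in advance and hidden from the learner. In round $t$ the learner forms a distribution $P_t$ on $[k]=\{1,\ldots,k\}$ from its past observations, draws an arm $A_t$ from it and sees only $\ell_{tA_t}$. The expected regret after $n$ rounds is
\[
R_n=\E\left[\sum_{t=1}^n\ell_{tA_t}\right]-L^*,
\qquad\text{where } L^*=\min_{i\in[k]}\sum_{t=1}^n\ell_{ti}\,.
\]
An algorithm is minimax optimal if $R_n=O(\sqrt{kn})$. A bound is first-order if its leading term scales with $L^*$ in place of $n$.

The main result of \citet[Corollaries 4.3--4.5]{PL19} is that follow the regularised leader (FTRL) can have both properties with unmodified loss estimators. For each $q>0$ they give an anytime algorithm such that, for $n\ge3$,
\begin{equation}\label{eq:pl1}
R_n=O\Big(\sqrt{kL^*\log^{1+q}n}+k\log^{1+q}n\Big)\,.
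\end{equation}
For $q=1$ they obtain $\limsup_{n\to\infty}R_n/\sqrt{kn}\le9.2$ and
\begin{equation}\label{eq:pl2}
R_n\le19k^2+22k\log^2n+2k\log n+6.5\log n\sqrt{kL^*+19k^3+2k^2\log n+11.2k^2\log^2n}\,.
\end{equation}
When the horizon is known, $9.2$ improves to $5.9$ and
\begin{equation}\label{eq:pl3}
R_n\le k+9.1k\log n+4.2\sqrt{kL^*\log n+2\sqrt k+6k^2\log^2n}\,.
\end{equation}
Their algorithm adds a log barrier to the INF potential and plays on a truncated simplex. The analysis consists of a bound for FTRL with changing constraint sets, a generic first-order theorem and seven lemmas.

We show that one anytime algorithm, with the same estimators and with no barrier or truncation, improves on all of these guarantees. The proof uses one derivative, the inequality $\log(1/r)\ge1-r$, Cauchy--Schwarz and Jensen. It relies on no earlier regret bound. Readers who want the generic theorem and \eqref{eq:pl1}--\eqref{eq:pl3} for the original algorithm will find an independent short proof in Appendix~\ref{app:original}. The results of that paper on variance and on separated arms are not considered here.

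\paragraph{Related work}
INF and its minimax optimality are due to \citet{AB09}. For its interpretation through regularisation, see \citet{ABL14} and \citet{ZS21}. First-order bounds with a logarithm in the leading term were proved by \citet{AAGO06}, \citet{Neu15}, \citet{FLLST16} and \citet{WL18}, and \citet{GL16} showed that order $\sqrt{kL^*}$ is unavoidable. \citet{BS20} attain this leading order non-constructively when a bound on $L^*$ is known.

The closest recent work is by \citet{Zh26}, whose anytime algorithm has regret $O(\sqrt{kL^*}+k)$, and logarithmic regret in the stochastic setting. That additive term is better than ours. The algorithm uses biased estimators, however, and samples from a distribution obtained from the FTRL iterate by solving a second fixed-point equation. Its analysis combines the standard FTRL inequality, a bias and variance calculation, a sum over learning rates and a self-bounding argument. None of these steps is needed for our main theorem. We are not aware of an earlier first-order bound for INF in which only the learning rate is changed.

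Several of our ingredients have precedents. Following the normalisation constant through the game goes back to \citet{AB09}. Tuning the learning rate by the loss of the current leader is an idea of \citet{ACG02}, and NormalHedge \citep{CFH09} also determines its scale by an implicit equation. Paying for second-order terms with a telescoping logarithm is familiar from the online Newton step \citep{HAK07}.

\section{NOTATION}

The probability simplex in $\mathbb R^k$ is $\Delta^{k-1}$ and logarithms are natural. The importance-weighted estimator is $\hat\ell_{ti}=\mathbf 1\{A_t=i\}\,\ell_{ti}/P_{ti}$. We write $L_t=\sum_{s\le t}\ell_s$ and $\hat L_t=\sum_{s\le t}\hat\ell_s$. Every $P_{ti}$ below is positive, so $\E[\hat L_{ti}]=L_{ti}\le t$. In the analysis of $R_n$ the arms are labelled so that $L_{n1}=L^*$.

\section{FOLLOW THE REGULARISED LEADER}

INF with learning rate $\eta_t$ plays
\begin{equation}\label{eq:inf}
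P_t=\argmin_{p\in\Delta^{k-1}}\ \ip{p,\hat L_{t-1}}-\frac2{\eta_t}\sum_{i=1}^k\sqrt{p_i}\,.
\end{equation}
The solution is $P_{ti}=\eta_t^{-2}(\hat L_{t-1,i}-\nu_t)^{-2}$, where $\nu_t<\min_i\hat L_{t-1,i}$ is a normalisation constant. For a first-order bound, $\eta_t^{-2}$ should grow like the loss of the best arm, and $\nu_t$ is a natural proxy for that loss. We therefore use one number $\lambda_t=\eta_t^{-2}=2k+\nu_t$ for both purposes.

To be precise, for $y\in(0,\infty)^k$ and $0<\lambda<\min_iy_i$ let
\[
p_i(y,\lambda)=\frac{\lambda}{(y_i-\lambda)^2}\,.
\]
The sum $\sum_ip_i(y,\lambda)$ is continuous and strictly increasing in $\lambda$, with limits $0$ and $\infty$, so it equals one at exactly one point. The algorithm is
\begin{equation}\label{eq:alg}
Y_{ti}=2k+\hat L_{t-1,i}\,,\qquad P_{ti}=p_i(Y_t,\lambda_t)\,,\qquad
\text{with $\lambda_t$ such that }\sum_{i=1}^kP_{ti}=1\,.
\end{equation}
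This is \eqref{eq:inf} with $\eta_t=1/\sqrt{\lambda_t}$. Each $p_i$ is decreasing in $y_i$ and the coordinates of $Y_t$ never decrease, so
\begin{equation}\label{eq:order}
k=\lambda_1\le\lambda_2\le\cdots\le\lambda_{n+1}<2k+\hat L_{n1}\,.
\end{equation}

\section{FIRST ORDER BOUNDS}

\begin{theorem}\label{thm:main}
For every loss sequence and every $n\ge1$, the algorithm \eqref{eq:alg} satisfies
\[
R_n\le4\sqrt{k(L^*+2k)}-2k+k\log\left(1+\frac nk\right).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
The same algorithm satisfies $R_n\le4\sqrt{kL^*}+5k\log n$ for all $n\ge3$. Moreover, $R_n\le5\sqrt{kn}$ for all $n\ge1$, and $\limsup_{n\to\infty}R_n/\sqrt{kn}\le4$ uniformly over loss sequences.
\end{corollary}

Since $\log n>1$ for $n\ge3$, the first bound of the corollary is term by term smaller than \eqref{eq:pl2} and \eqref{eq:pl3}, and it implies \eqref{eq:pl1} for all $q>0$ at once.

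To prove the theorem we follow the function
\[
W(y,\lambda)=\lambda+4\sqrt{k\lambda}+\sum_{i=1}^k\left(\log\frac{y_i-\lambda}{k}-\frac{\lambda}{y_i-\lambda}\right),
\qquad 0<\lambda<\min_iy_i\,.
\]
Each round changes first $y$ and then $\lambda$. The first change pays for the learner's loss and the second costs nothing.

\begin{lemma}\label{lem:loss}
$W(Y_{t+1},\lambda_t)-W(Y_t,\lambda_t)\ge\ell_{tA_t}$.
\end{lemma}

\begin{proof}
Only the term of arm $A_t$ changes. Let $x=Y_{tA_t}-\lambda_t$, $x'=x+\hat\ell_{tA_t}$ and $r=x/x'\in(0,1]$. Then $\ell_{tA_t}=P_{tA_t}\hat\ell_{tA_t}=\lambda_t(x'-x)/x^2$, so the difference equals
\[
\log\frac{x'}x+\frac{\lambda_t(x'-x)}{xx'}=\log\frac1r+r\ell_{tA_t}\ge(1-r)+r\ell_{tA_t}\ge\ell_{tA_t}\,,
\]
where the last step uses $\ell_{tA_t}\le1$.
\end{proof}

\begin{lemma}\label{lem:norm}
$W(Y_{t+1},\lambda_{t+1})\ge W(Y_{t+1},\lambda_t)$.
\end{lemma}

\begin{proof}
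Let $y=Y_{t+1}$, $\lambda\in[\lambda_t,\lambda_{t+1}]$ and $p_i=p_i(y,\lambda)$. Since $1/(y_i-\lambda)=\sqrt{p_i/\lambda}$,
\[
\frac{\partial W}{\partial\lambda}
=1+2\sqrt{\frac k\lambda}-\sum_{i=1}^k\left(\frac2{y_i-\lambda}+\frac{\lambda}{(y_i-\lambda)^2}\right)
=\left(1-\sum_{i=1}^kp_i\right)+\frac2{\sqrt\lambda}\left(\sqrt k-\sum_{i=1}^k\sqrt{p_i}\right).
\]
We have $\sum_ip_i\le1$ because $\lambda\le\lambda_{t+1}$, and then $\sum_i\sqrt{p_i}\le\sqrt k$ by Cauchy--Schwarz. Hence the derivative is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially $W(Y_1,\lambda_1)=4k$. Sum the two lemmas over $t$, drop the negative terms $-\lambda/(y_i-\lambda)$ from the final value of $W$ and apply \eqref{eq:order}:
\[
\sum_{t=1}^n\ell_{tA_t}\le W(Y_{n+1},\lambda_{n+1})-4k
\le\hat L_{n1}+4\sqrt{k(\hat L_{n1}+2k)}-2k+\sum_{i=1}^k\log\left(1+\frac{\hat L_{ni}}k\right).
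\]
The right-hand side is concave in $\hat L_n$. Take expectations and use Jensen's inequality with $\E[\hat L_{n1}]=L^*$ and $\E[\hat L_{ni}]\le n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the first bound use $4\sqrt{k(L^*+2k)}-2k\le4\sqrt{kL^*}+4k$ and $\max\{1,\log(1+n/k)\}\le\log n$. For the others, if $n\le4k$ then $R_n\le n\le2\sqrt{kn}$. If $n\ge4k$ then $\sqrt{k(n+2k)}\le\sqrt{kn}+k/2$, so
\[
R_n\le4\sqrt{kn}+k\log(1+n/k)\,.
\]
The last term is $o(\sqrt n)$, and it is at most $\sqrt{kn}$ because $\log(1+s^2)\le s$ for $s\ge0$.
\end{proof}

\begin{remark}
Without the logarithm in $W$, the increase in Lemma~\ref{lem:loss} would fall short by $(1-r)\ell_{tA_t}$. The usual analysis bounds the expected shortfall by $\eta_t\sum_i\sqrt{P_{ti}}\,\ell_{ti}^2$. As \citet{Zh26} points out, this sum is not controlled by the learner's expected loss in the same round. The logarithm lets us add up the shortfalls along the history of each arm instead. Since $\log(y_i-\lambda)=\frac12\log(\lambda/p_i)$, it is a log barrier that appears only in the analysis.
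\end{remark}

\section{OPEN QUESTIONS}

The dependence on $n$ in Theorem~\ref{thm:main} cannot be removed entirely for this algorithm. If $\ell_t=(0,1,\ldots,1)$ for all $t$, then $P_t$ has full support and changes only after a suboptimal arm is played. Such arms are therefore played infinitely often, and $R_n\to\infty$ although $L^*=0$. Their estimated losses eventually grow doubly exponentially in the number of plays, so we suspect that the true additive term is of order $k\log\log n$. We also do not know whether the learning rate in \eqref{eq:alg} gives logarithmic regret in the stochastic setting, as the deterministic schedule of \citet{ZS21} does.

\appendix

\section{PROOF FOR THE ORIGINAL ALGORITHM}\label{app:original}

Nothing above depends on this appendix. Here we prove the generic Theorem~4.1 of \citet{PL19} and its corollaries for their own algorithm. The outline is theirs. The saving comes from symmetry: the Lagrange multiplier of a truncation constraint is at most the estimated loss of that arm, whatever the potential. This removes the gradient of the potential from the bound, together with the lemmas that control it.

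Let $1/k\ge\varepsilon_1\ge\varepsilon_2\ge\cdots>0$ and $\cA_t=\Delta^{k-1}\cap[\varepsilon_t,1]^k$. The original choices are $\varepsilon_t=1/t$ and, for a known horizon, $\varepsilon_t=1/n$. We cap both at $1/k$, since otherwise $\cA_t$ is empty. Let $f_t''$ be positive and non-increasing on $(0,1)$. The algorithm plays $P_t=\argmin_{p\in\cA_t}\Phi_t(p)$, where $\Phi_t(p)=\ip{p,\hat L_{t-1}}+F_t(p)$ and
\[
F_t(p)=\frac1{\eta_t}\sum_{i=1}^kf_t(p_i)\,,\qquad
\eta_t=\frac{\eta_0}{\sqrt{S_t}}\,,\qquad
S_t=1+\sum_{s<t}x_s\,,\qquad
x_t=\frac{\hat\ell_{tA_t}^2}{f_t''(P_{tA_t})}\,.
\]
For a non-random $u\in\cA_{n+1}$ define
\[
w_n=k\sum_{t=1}^n(t-1)(\varepsilon_t-\varepsilon_{t+1})\,,\qquad
\Gamma=F_{n+1}(u)-F_1(P_1)+\sum_{t=1}^n(F_t-F_{t+1})(P_{t+1})\,.
\]

\begin{theorem}\label{thm:generic}
Assume that $1/(p^2f_t''(p))\le B$ and $\E[1/(P_{tA_t}^2f_t''(P_{tA_t}))]\le C$ for $p\in(0,1)$ and $t\le n$, and that
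\[
w_n+n(1-u_1)+\Gamma\le h_1/\eta_{n+1}+h_2
\]
almost surely, for constants $h_1>0$ and $h_2\ge0$. Let $\eta_0=\sqrt{h_1}/2^{1/4}$, $a=h_2+\eta_0B/2$ and $b=2^{5/4}\sqrt{h_1}$. Then
\[
R_n\le a+\frac{b^2B}2+b\sqrt{1+B(L^*+a)+\frac{b^2B^2}4}
\qquad\text{and}\qquad
R_n\le a+b\sqrt{1+Cn}\,.
\]
\end{theorem}

\begin{remark}
Replacing the $1$ under each root by $2$ gives exactly the original bounds. The original hypothesis has $n\|u-e_1\|_1=2n(1-u_1)$ in place of $n(1-u_1)$, where $e_1$ is the first basis vector. In place of $w_n$ it has the larger quantity $\sum_td_t(t-1+\sup_{\cA_t}\|\nabla F_t\|_\infty)$, where $d_t=2(k-1)(\varepsilon_t-\varepsilon_{t+1})$. It is printed with a minimum over $u$ inside the almost sure inequality. The original proof fixes $u$ before taking expectations, as unbiasedness requires, and every application uses a fixed vertex. We read the hypothesis in that way and claim nothing for a random $u$.
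\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Fix $t$, let $j$ minimise $\partial_j\Phi_t(P_t)$ and put $\mu_i=\partial_i\Phi_t(P_t)-\partial_j\Phi_t(P_t)\ge0$. If $\mu_i>0$ then $P_{ti}=\varepsilon_t$, since otherwise moving mass from $i$ to $j$ would decrease $\Phi_t$. In that case $f_t'(P_{ti})\le f_t'(P_{tj})$, so $\mu_i\le\hat L_{t-1,i}$. Hence
\[
\ip{\nabla\Phi_t(P_t),P_{t+1}-P_t}=\sum_{i=1}^k\mu_i(P_{t+1,i}-\varepsilon_t)\ge-r_t\,,
\qquad r_t=(\varepsilon_t-\varepsilon_{t+1})\sum_{i=1}^k\hat L_{t-1,i}\,.
\]
Let $z=\max\{0,P_{tA_t}-P_{t+1,A_t}\}$. Taylor's theorem and the assumptions on $f_t''$ give
\[
\Phi_t(P_{t+1})+\ip{P_{t+1},\hat\ell_t}
\ge\Phi_t(P_t)-r_t+\frac{z^2f_t''(P_{tA_t})}{2\eta_t}+\ell_{tA_t}-z\hat\ell_{tA_t}
\ge\Phi_t(P_t)-r_t+\ell_{tA_t}-\frac{\eta_tx_t}2\,.
\]
The left-hand side equals $\Phi_{t+1}(P_{t+1})+(F_t-F_{t+1})(P_{t+1})$. Summing and using $\Phi_{n+1}(P_{n+1})\le\Phi_{n+1}(u)$,
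\[
\sum_{t=1}^n\ell_{tA_t}\le\ip{u,\hat L_n}+\Gamma+\sum_{t=1}^nr_t+\frac12\sum_{t=1}^n\eta_tx_t\,.
\]
Here $\E\ip{u,\hat L_n}\le L^*+n(1-u_1)$ and $\E\sum_tr_t\le w_n$. Since $x_t\le B$,
\[
\eta_tx_t=\eta_{t+1}x_t+(\eta_t-\eta_{t+1})x_t\le2\eta_0\big(\sqrt{S_{t+1}}-\sqrt{S_t}\big)+B(\eta_t-\eta_{t+1})\,,
\]
which telescopes. Therefore $R_n\le a+(\eta_0+h_1/\eta_0)\,\E\sqrt{S_{n+1}}\le a+b\sqrt{\E S_{n+1}}$. The second claim follows from $\E x_t\le C$. For the first, $x_t\le B\ell_{tA_t}$ gives $\E S_{n+1}\le1+B(L^*+R_n)$, and we solve the quadratic inequality for $R_n-a$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:pl1}--\eqref{eq:pl3} for the original algorithm]
The potential is $f_t(p)=-2\sqrt p-\alpha_t\log p$, where $1/\alpha_t=\sqrt k\log^{1+q}\max\{3,t\}$ in the anytime case and $1/\alpha_t=\sqrt k\log n$ for a known horizon. Since $p^2f_t''(p)=\sqrt p/2+\alpha_t$ and $\sum_i\sqrt{P_{ti}}\le\sqrt k$, we may take $B=1/\alpha_n$ and $C=2\sqrt k$. Let $u_i=\varepsilon_{n+1}$ for $i>1$, so that $n(1-u_1)\le k$.

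Adding a constant to any $F_t$ leaves $\Gamma$ unchanged, so we may assume that $F_t=(G+\alpha_tH)/\eta_t$ with
\[
G(p)=2\sqrt k-2\sum_{i=1}^k\sqrt{p_i}\in[0,2\sqrt k]\,,\qquad H(p)=-\sum_{i=1}^k\log(kp_i)\ge0\,.
\]
Then $F_1\ge0$ and $F_t-F_{t+1}\le(\alpha_t-\alpha_{t+1})H/\eta_{n+1}$ for $t\le n$. For a known horizon $w_n=0$ and $\eta_{n+1}\Gamma\le G(u)+\alpha_nH(u)\le3\sqrt k$, so the hypothesis holds with $h_1=3\sqrt k$ and $h_2=k$.

In the anytime case $w_n\le k\log n$, and $H\le k\log t$ on $\cA_{t+1}$. Summation by parts gives
\begin{align*}
\eta_{n+1}\Gamma
&\le2\sqrt k+k\alpha_{n+1}\log n+k\sum_{t=1}^n(\alpha_t-\alpha_{t+1})\log t
=2\sqrt k+k\sum_{t=2}^n\alpha_t\big(\log t-\log(t-1)\big)\\
&\le2\sqrt k+\sqrt k\int_0^\infty\frac{ds}{\max\{1,s\}^{1+q}}=\sqrt k\left(3+\frac1q\right).
\end{align*}
So the hypothesis holds with $h_2=k+k\log n$ and with the original tuning $h_1=\sqrt k\,(13/3+3/q)$.

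Substituting these values in the first bound of Theorem~\ref{thm:generic} and using $k\ge2$ gives \eqref{eq:pl1}--\eqref{eq:pl3}. The second bound gives $\limsup_{n\to\infty}R_n/\sqrt{kn}\le2^{7/4}(h_1/\sqrt k)^{1/2}$, which is less than $9.2$ for $q=1$ and less than $5.9$ for a known horizon.
\end{proof}

\end{document}
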